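\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate,fullpage}
\usepackage[colorlinks=true]{hyperref}

\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\br}[1]{\langle#1\rangle}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title[Cost of pointwise control]{Sharp exponential cost of pointwise control for the linearized Gear--Grimshaw system}
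\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linearized Gear--Grimshaw system on the circle, with two controls acting at one point. We assume that the dispersion matrix is invertible and that a rank condition, necessary for controllability, holds. We prove matching lower and upper bounds for the cost $K(T)$ of controls in small time $T$, and for the least constant $M(\lambda)$ in a decay estimate with large rate $\lambda$. Up to squared logarithms, $\log K(T)$ and $\log M(\lambda)$ are explicit multiples of $T^{-1/2}$ and $\lambda^{1/3}$. The two constants do not depend on the coefficient $r>0$ of the first order term, but they are strictly smaller than for $r=0$. Thus an arbitrarily small lower order term makes fast controls exponentially cheaper.
\end{abstract}
\maketitle

\section{Introduction}\label{s1}

A stratified fluid carries long internal waves in several vertical modes. When two modes travel at nearly the same speed they interact strongly, and Gear and Grimshaw \cite{GG} described this interaction by two coupled Korteweg--de Vries (KdV) equations. The linear part of their model contains a matrix of third order terms and one first order term $rv_x$, which accounts for the difference of the two speeds. We call this term the \emph{drift}. Without it, a constant change of unknowns decouples the linear equations.

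One expects fast controls to be governed by the terms of highest order. We compute their cost for this model, and we find that the drift changes the leading constant in the exponent.

\subsection{Setting of the problem}
Let $a,c,d>0$, $r\ge0$ and $x_0\in\TT=\RR/2\pi\ZZ$. We study the system
\begin{equation}\label{11}
\begin{cases}
u_t+u_{xxx}+av_{xxx}=f(t)\delta_{x_0},\\
cv_t+rv_x+v_{xxx}+du_{xxx}=g(t)\delta_{x_0},\\
u(0)=u_0,\quad v(0)=v_0
\end{cases}
\end{equation}
in the real space $H=L^2(\TT)^2$, with $\norm{(u,v)}_H^2=\int_\TT u^2+\frac{ac}{d}v^2\,dx$. Its frequencies are given by
\begin{equation}\label{12}
2c\,\omega_k^\pm=(c+1)k^3-rk\pm k\sqrt{4acdk^4+[(c-1)k^2+r]^2},\qquad k\in\ZZ,
\end{equation}
and its eigenfunctions have the form $e^{-ikx}Z_k^\pm$ with $Z_k^\pm\in\RR^2$. The rank condition mentioned in the abstract is
\begin{equation}\label{13}
\text{the vectors $Z_k^\pm$ belonging to one and the same frequency are linearly independent.}
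\end{equation}
It is necessary for controllability. If $ad\ne1$, then it holds for $r=0$ and for all but countably many $r>0$; see Remark \ref{r31}.

We measure the cost of control in two ways.
\begin{itemize}
\item $K(T)$ is the infimum of the numbers $K$ such that every $(u_0,v_0)\in H$ can be driven to zero at time $T$ by controls satisfying $\norm{(f,g)}_{L^2(0,T)}\le K\norm{(u_0,v_0)}_H$.
\item $M(\lambda)$ is the infimum of the numbers $M$ such that for every $(u_0,v_0)\in H$ there are controls $f,g\in L^2_{\rm loc}[0,\infty)$ for which
\begin{equation}\label{14}
\norm{(u,v)(t)}_H\le Me^{-\lambda t}\norm{(u_0,v_0)}_H\qtq{for all}t\ge0.
\end{equation}
\end{itemize}
By duality, $K(T)^{-2}$ is comparable to the best constant in the pointwise observability inequality on $(0,T)$.

\medskip
\noindent\textbf{Cost problem:} How fast do $K(T)$ and $M(\lambda)$ grow as $T\to0$ and $\lambda\to\infty$?

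\subsection{State of the art}
The pointwise control of \eqref{11} was studied by Capistrano-Filho, Komornik and Pazoto \cite{CKP}. For almost all coefficients they obtained controllability in every time $T>0$ and stabilizability with every rate $\lambda$. For $ad=1$ they found a positive minimal time. Their proofs use Ingham type theorems and treat the dependence of $Z_k^\pm$ on $k$ as a perturbation. They give no estimate of $K(T)$ or $M(\lambda)$, and we know of no later one.

For one-dimensional equations with a scalar control, the cost of fast controls has a long history; see \cite{Mil,TT}. Lissy \cite{Lis} proved bounds of the form $\exp(C/\sqrt T)$ for KdV equations and showed that the power of $T$ is optimal. Exact constants are recent. For the heat equation, Lissy has shown that the upper bound of Dard\'e and Ervedoza \cite{DE} is sharp; see the accounts in \cite{Gla,Loy}. Koike and Laheurte \cite{KL} found the uniform control times in the vanishing viscosity problem, and Loyola \cite{Loy} found the uniform time and the exact decay rate of the cost for a KdV equation with vanishing dispersion. Each of these works concerns a single equation with a single control.

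Two controls lead to families of vector exponentials \cite{AI}, for which scalar generating functions do not suffice. The closest analogue of our result that we know is finite-dimensional. There $K(T)$ and $M(\lambda)$ grow like powers which are determined by the largest controllability index (Seidman \cite{Sei}, Quan and Wang \cite{QW}), and this index may drop under a small perturbation.

\subsection{Main results}
The eigenvalues of the dispersion matrix are
\begin{equation*}
\mu_\pm=\frac{c+1\pm\sqrt{4acd+(c-1)^2}}{2c}.
\end{equation*}
\emph{We assume throughout that $ad\ne1$.} Then $0<\abs{\mu_-}<\mu_+$, and we set
\begin{equation*}
\alpha:=\abs{\mu_-}^{-1/3}>\beta:=\mu_+^{-1/3}.
\end{equation*}
Put
\begin{equation*}
J(\theta):=\int_{-\theta}^1\frac{t\,dt}{(t+\theta)^{1/3}\sqrt{1-t^2}},\qquad -1<\theta\le1.
\end{equation*}
By Lemma \ref{l42} below, for any $\alpha\ge\beta>0$ the equation
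\begin{equation}\label{15}
(2\alpha+\beta)J(\theta)=(\alpha+2\beta)J(-\theta)
\end{equation}
has exactly one root $\theta\in[0,1)$. With this root we define
\begin{equation}\label{16}
\kappa(\alpha,\beta):=\sqrt{1-\theta^2}\left(\frac{\sqrt3\,\pi(\alpha+\beta)}{J(\theta)+J(-\theta)}\right)^{3/2}.
\end{equation}

\begin{theorem}\label{t11}
Let $ad\ne1$ and $r>0$, and assume \eqref{13}. Then
\begin{align}
\log M(\lambda)&=\pi(\alpha+\beta)(2\lambda)^{1/3}+O(\log^2\lambda)&&\text{as }\lambda\to\infty,\label{17}\\
\log K(T)&=\kappa(\alpha,\beta)\,T^{-1/2}+O(\log^2T)&&\text{as }T\to0.\label{18}
\end{align}
The implied constants depend only on $a,c,d,r$. Both lower bounds already hold for the single initial state $(u_0,v_0)=(1,0)$.
\end{theorem}

The leading terms do not contain $r$, and yet the formulas are false for $r=0$.

\begin{theorem}\label{t12}
Let $ad\ne1$ and $r=0$. Then \eqref{17} and \eqref{18} hold with $(\alpha,\alpha)$ in place of $(\alpha,\beta)$. Both leading constants are strictly larger than in Theorem \ref{t11}.
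\end{theorem}

For comparison we also treat one control. If $g=0$, then the mean of $v$ is conserved, and in the definitions of $K$ and $M$ we admit only initial states for which it vanishes. If $f=0$, we do the same with $u$.

\begin{theorem}\label{t13}
Let $ad\ne1$ and $r>0$. Assume that the family formed by $0$ and the $\omega_k^\pm$ with $k\ne0$ is uniformly separated; this holds for almost all $(a,c,d,r)$. If only one of the two controls is used, then \eqref{17} and \eqref{18} hold with $(\alpha+\beta,\alpha+\beta)$ in place of $(\alpha,\beta)$.
\end{theorem}

\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item The definition of $M(\lambda)$ does not restrict the size or the form of the controls. Hence the lower bound in \eqref{17} applies to every feedback, including nonlinear and time-dependent ones. The upper bound is attained by a linear time-invariant law; see Remark \ref{r61}.
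\item The limits of $\log M(\lambda)/(\pi(2\lambda)^{1/3})$ for one control, for two controls without drift, and for two controls with drift are, respectively,
\begin{equation*}
2\alpha+2\beta,\qquad 2\alpha,\qquad \alpha+\beta.
\end{equation*}
So in the presence of the drift the second control halves the exponent exactly. As $ad\to1$ with $c$ fixed, we have $\alpha\to\infty$ and $\beta/\alpha\to0$, and the ratio of the last two limits tends to $2$.
\item For equal arguments $\theta=0$, and
\begin{equation*}
\kappa(\gamma,\gamma)=\left(2\sqrt{\frac\pi3}\,\frac{\Gamma(1/3)}{\Gamma(5/6)}\,\gamma\right)^{3/2}\approx10.705\,\gamma^{3/2}.
\end{equation*}
\end{enumerate}
\end{remarks}

Theorem \ref{t11} is the main result; the other two concern essentially scalar moment problems. Its mechanism is as follows. The drift turns the eigenvector of frequency $\omega$ by an angle of order $\omega^{-2/3}$. This function is multivalued, so continuation from the positive and from the negative frequencies gives two different directions in the complex domain. The angle between them is only polynomially small, which is negligible on the exponential scale. As a result, the two controls can divide the spectrum between them. One takes the positive frequencies $\omega_k^-$ and the negative frequencies $\omega_k^+$, and the other takes the rest. For $r=0$, one control must take the whole denser family $(\omega_k^-)$.

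Section \ref{s2} collects some tools, and Section \ref{s3} contains the spectral analysis. In Section \ref{s4} we construct the weights which produce the constants, and in Section \ref{s5} we prove two-sided interpolation estimates. Theorem \ref{t11} is proved in Section \ref{s6}, and Theorems \ref{t12} and \ref{t13} in Section \ref{s7}.

\section{Some tools from complex analysis}\label{s2}

We write $A\ll B$ if $A\le CB$, and $A\asymp B$ if $A\ll B\ll A$. Unless stated otherwise, constants depend only on $a,c,d,r$. The product $X\cdot Y$ on $\CC^2$ is bilinear. We set
\begin{equation*}
z^*:=-\bar z,\qquad \br z:=(e+\abs z^2)^{1/2},\qquad \ell(z):=\log^2(e+\abs z^2),\qquad t^-:=\max\{-t,0\}.
\end{equation*}
Direct computations show that $\ell\ge1$ and
\begin{equation}\label{21}
\Delta\ell\ge8\br z^{-2},\qquad \ell(z+z')\le2\ell(z)+2\ell(z'),\qquad
\sup_z\Bigl(C\ell(z)-\tfrac12\delta\abs z^{1/2}\Bigr)=O(\log^2\delta)
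\end{equation}
for every fixed $C$, as $\delta\to0$.

We use a classical multiplier of Ingham \cite{Ing}. Let $\tau_n=\tau_1n^{-3/2}$ with $\sum\tau_n=1/2$, and let $\Lambda(z):=e^{iz/2}\prod_{n\ge1}\sin(\tau_nz)/(\tau_nz)$. Since $\abs{\sin w/w}\le e^{\abs{\im w}}\min\{1,1/\abs w\}$, this entire function satisfies
\begin{equation}\label{22}
\Lambda(0)=1,\qquad \Lambda(z^*)=\overline{\Lambda(z)},\qquad \abs{\Lambda(z)}\ll\exp\bigl((\im z)^--\abs z^{1/2}\bigr).
\end{equation}

Next we recall a case of H\"ormander's theorem \cite[Theorem 2.2.1$'$]{Hor}, which applies because of \eqref{21}. If $\varphi$ is subharmonic in an open set $\Omega\subset\CC$ and $L>0$, then the scalar equation $\bar\partial X=G$ has a solution in $\Omega$ with
\begin{equation}\label{23}
\int_\Omega\abs X^2e^{-2\varphi-2L\ell}\le\frac1{4L}\int_\Omega\br z^2\abs G^2e^{-2\varphi-2L\ell},
\end{equation}
whenever the right side is finite. We need a version for vector weights which are only locally diagonal.

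\begin{definition}
Let $\norm\cdot_z$ be a measurable family of norms on $\CC^2$, defined for almost every $z\in\CC$. It \emph{splits} on an open set $\Omega$ if there are a holomorphic basis $N_1(z),N_2(z)$ of $\CC^2$ and subharmonic functions $\varphi_1,\varphi_2$ on $\Omega$ such that
\begin{equation*}
\norm X_z\asymp\abs{N_1(z)\cdot X}e^{-\varphi_1(z)}+\abs{N_2(z)\cdot X}e^{-\varphi_2(z)}.
\end{equation*}
\end{definition}

\begin{lemma}\label{l21}
Assume that $\norm\cdot_z$ splits on each set of a finite open cover $(\Omega_\nu)$ of $\CC$, and that there is a smooth partition of unity $(\chi_\nu)$, subordinate to this cover, with $\abs{\nabla\chi_\nu}\ll\br z^{-1}$. Put
\begin{equation*}
[X]^2:=\int_\CC\norm{X(z)}_z^2e^{-2L\ell(z)}.
\end{equation*}
If $L$ is large enough, depending only on the number of sets and on the implied constants, then for every $G$ with $[\br zG]<\infty$ the equation $\bar\partial X=G$ has a solution in $\CC$ with $[X]\le[\br zG]$.
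\end{lemma}

\begin{proof}
On $\Omega_\nu$ we apply \eqref{23} to $N_1\cdot G$ and $N_2\cdot G$. This gives a solution of $\bar\partial X_\nu=G$ in $\Omega_\nu$ with $[1_{\Omega_\nu}X_\nu]\ll L^{-1/2}[\br zG]$. Set
\begin{equation*}
X':=\sum\chi_\nu X_\nu,\qquad G':=G-\bar\partial X'=-\sum(\bar\partial\chi_\nu)X_\nu.
\end{equation*}
For large $L$, both $[X']$ and $[\br zG']$ are at most $\frac12[\br zG]$. We repeat the construction with $G'$, and so on, and add the approximate solutions. The series converges for $[\,\cdot\,]$. It also converges in $L^2_{\rm loc}$, because subharmonic functions are locally bounded above. Its sum is the required solution.
\end{proof}

\section{Spectral analysis}\label{s3}

By translation we may take $x_0=0$. For $y:=(u,\sqrt{ac/d}\,v)$ and $h:=(f,\sqrt{a/(cd)}\,g)$, the system becomes
\begin{equation*}
y_t+\mathsf Dy_{xxx}+\mathsf Ry_x=h(t)\delta_0,\qquad
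\mathsf D=\begin{pmatrix}1&m\\m&1/c\end{pmatrix},\quad
\mathsf R=\begin{pmatrix}0&0\\0&r/c\end{pmatrix},\quad m=\sqrt{\frac{ad}c},
\end{equation*}
and the norm of $H$ becomes the $L^2$ norm of $y$. Let $e_\pm$ be real unit eigenvectors of $\mathsf D$ for $\mu_\pm$. For real $w$, let $\mu_-(w)<\mu_+(w)$ be the eigenvalues of $\mathsf D-w\mathsf R$. For $k\ne0$ we have $\omega_k^\pm=k^3\mu_\pm(k^{-2})$. From now on $Z_k^\pm=Z_{-k}^\pm$ denote real unit eigenvectors of $\mathsf D-k^{-2}\mathsf R$, and $Z_0^\pm:=e_\pm$. We use a single index $j=(k,\pm)$, and we call the two families given by the sign the \emph{branches}.

Put $y_k(t):=\int_\TT y(t,x)e^{ikx}dx$ and $\eta_j:=Z_j\cdot y_k$. Then $y_k'+i(k^3\mathsf D-k\mathsf R)y_k=h$, so that
\begin{equation}\label{31}
e^{i\omega_jt}\eta_j(t)=\eta_j(0)+Z_j\cdot\int_0^te^{i\omega_js}h(s)\,ds,\qquad \sum_j\abs{\eta_j}^2=2\pi\norm y^2.
\end{equation}
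Since $\omega_k^\pm=\mu_\pm k^3+O(k)$, the gaps of each branch near a large frequency $\omega$ are $\asymp\abs\omega^{2/3}$. In particular, the direct Ingham inequality \cite[Theorem 2.3]{CKP} applies. Its dual form reads
\begin{equation}\label{32}
\sum_j\Bigl\lvert\int_Ie^{i\omega_js}h(s)\,ds\Bigr\rvert^2\ll\int_I\abs h^2\qtq{for intervals $I$ of length}\le2.
\end{equation}
Hence \eqref{31} defines the solution for every $h\in L^2_{\rm loc}$. With $\hat h(z):=\int_0^\infty e^{izt}h(t)\,dt$, a control supported in $[0,T]$ drives the state to zero at time $T$ if and only if
\begin{equation}\label{33}
Z_j\cdot\hat h(\omega_j)=-\eta_j(0)\qtq{for all}j.
\end{equation}
In upper bounds we may use complex controls, and take real parts afterwards.

\begin{remark}\label{r31}
The necessity of \eqref{13} is clear from \eqref{33}. Since $m>0$, the components of $Z_k^+$ are nonzero and have the same sign, while those of $Z_n^-$ are nonzero and have opposite signs. Hence \eqref{13} holds if neither branch has a repeated frequency, which is the hypothesis of \cite[Theorem 4.1]{CKP}. For $k\ne n$, the differences $\omega_k^+-\omega_n^+$ and $\omega_k^--\omega_n^-$ are analytic in $r$ and nonzero at $r=0$. So that hypothesis holds for $r=0$ and fails for at most countably many $r$.
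\end{remark}

\begin{lemma}\label{l32}
Assume \eqref{13}. There is $\varepsilon\in(0,1/10)$ such that the following hold for every $z\in\CC$.
\begin{enumerate}[\upshape (i)]
\item At most two indices $j$ satisfy $\abs{\omega_j-z}<10\varepsilon$. If there are two, say $j$ and $j'$, then $\abs{\det(Z_j,Z_{j'})}\ge\varepsilon$.
\item For some $\rho\in\{2\varepsilon,5\varepsilon,8\varepsilon\}$, the circle of center $z$ and radius $\rho$ is at distance $\ge\varepsilon$ from all frequencies.
\end{enumerate}
\end{lemma}

\begin{proof}
For large frequencies, (i) holds because the gaps of each branch tend to infinity and the directions of $Z_k^\pm$ tend to those of $e_\pm$. For the finitely many others it follows from \eqref{13}. By (i), one of the three disjoint annuli $\rho-\varepsilon<\abs{z'-z}<\rho+\varepsilon$ contains no frequency. This gives (ii).
\end{proof}

We now continue the spectral data to complex frequencies. Fractional powers are principal values, and $\alpha_-:=\alpha$, $\alpha_+:=\beta$.

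Near $w=0$ the eigenvalues $\mu_\pm(w)$ are holomorphic, with eigenvectors $e_-+\phi(w)e_+$ and $e_+-\phi(w)e_-$. Projecting the first eigenvector equation on $e_+$ gives
\begin{equation}\label{34}
\phi(w)=\phi_1w+O(w^2),\qquad \phi_1=\frac{e_+\cdot\mathsf Re_-}{\mu_+-\mu_-}.
\end{equation}
The second components of $e_\pm$ are nonzero, so $\phi_1\ne0$ if and only if $r\ne0$.

The function $k\mapsto\alpha_\pm^{-1}k\,(\mu_\pm(k^{-2})/\mu_\pm)^{1/3}$ is univalent near infinity, and its cube equals $\abs{\omega_k^\pm}$ at large positive integers. Evaluating its inverse at $z^{1/3}$, we obtain for a large fixed $R\ge2$ the holomorphic functions
\begin{equation*}
k_\pm(z)=\alpha_\pm z^{1/3}+O(\abs z^{-1/3})\qtq{on}\Sigma:=\{\abs z>R,\ \abs{\arg z}<\pi\}.
\end{equation*}
The zeros of $\sin\pi k_\pm$ in $\Sigma$ are simple, and they are exactly the frequencies $\omega_k^\pm>R$. At such a zero, $Z_k^\pm$ is proportional to the value of $Z^\pm$, where
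\begin{equation*}
Z^-(z):=e_-+\phi(k_-(z)^{-2})e_+,\qquad Z^+(z):=e_+-\phi(k_+(z)^{-2})e_-.
\end{equation*}
All these functions commute with complex conjugation. For $z\in\Sigma$ and $X\in\CC^2$ we put
\begin{gather*}
N(z):=z^{2/3}Z^-(z),\qquad \sigma_\pm(z):=\abs{\sin\pi k_\pm(z)}\,e^{-\pi\alpha_\pm\abs{\im z^{1/3}}},\\
A_z(X):=\frac{\abs{N(z)\cdot X}}{\sigma_-(z)},\qquad B_z(X):=\frac{\abs{Z^+(z)\cdot X}}{\sigma_+(z)}.
\end{gather*}
Finally, let $\Omega_1,\Omega_2,\Omega_3$ be the parts of $\{\abs z>2R\}$ where, respectively,
\begin{equation*}
\re z>0,\qquad \re z<0,\qquad \abs{\im z}>\abs z/2.
\end{equation*}

\begin{lemma}\label{l33}
Let $r>0$. If $R$ is large enough, then the following hold.
\begin{enumerate}[\upshape (i)]
\item In $\Sigma$ we have $\abs X\ll A_z(X)+B_z(X)$. If moreover $z$ is at distance $\ge\varepsilon/2$ from all frequencies, then $A_z(X)+B_z(X)\ll\abs z^{4/3}\abs X$.
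\item In $\Omega_3$ we have
\begin{equation*}
A_z(X)\asymp\abs{N(z)\cdot X},\qquad A_z(X)+B_z(X)\asymp\abs{N(z)\cdot X}+\abs{N(-z)\cdot X}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sigma_\pm(z)\asymp\min\{1,\dist(k_\pm(z),\ZZ)\}$. If $n\in\ZZ$ and $\abs{k_\pm(z)-n}\le1$, then $n$ is positive, $n\asymp\abs z^{1/3}$, and $\bigl\lvert z-\abs{\omega_n^\pm}\bigr\rvert\ll\abs z^{2/3}\abs{k_\pm(z)-n}$. Therefore
\begin{equation*}
\min\Bigl\{1,\abs z^{-2/3}\inf_j\abs{z-\omega_j}\Bigr\}\ll\sigma_\pm(z)\ll1.
\end{equation*}
Since $Z^\pm(z)$ is close to $e_\pm$, this proves (i). It also shows that $\sigma_\pm\asymp1$ in $\Omega_3$. This gives the first relation of (ii), as well as $A_z(X)+B_z(X)\asymp\abs{N(z)\cdot X}+\abs X$.

For non-real $z$ we have $(-z)^{-2/3}=e^{\pm2\pi i/3}z^{-2/3}$. Since $\phi_1\ne0$, it follows from \eqref{34} that $Z^-(-z)-Z^-(z)$ is a multiple of $e_+$ of length $\asymp\abs z^{-2/3}$. Hence
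\begin{equation*}
\abs{N(z)\cdot X}+\abs{N(-z)\cdot X}\asymp\abs{N(z)\cdot X}+\abs{e_+\cdot X}\asymp\abs{N(z)\cdot X}+\abs X.\qedhere
\end{equation*}
\end{proof}

The last relation of Lemma \ref{l33} is the only place in the proof of Theorem \ref{t11} where $r\ne0$ is needed.

\section{Two extremal weights}\label{s4}

In this section $\alpha\ge\beta>0$ are arbitrary, and constants depend only on them. Put
\begin{equation*}
p(z):=\frac{2\pi}{\sqrt3}\re z^{1/3},\qquad P(z):=\alpha p(z^*)+\beta p(z).
\end{equation*}
The function $p$ is H\"older continuous on $\CC$, positive for $z\ne0$, and harmonic off $(-\infty,0]$. It satisfies $p(z^*)=\frac12p(z)+\pi\abs{\im z^{1/3}}$. Consequently,
\begin{equation}\label{41}
P(z)-\pi\alpha\lvert\im z^{1/3}\rvert\qtq{and}P(z^*)-\pi\beta\lvert\im z^{1/3}\rvert\qtq{are harmonic off}(-\infty,0].
\end{equation}

\begin{definition}
A continuous function $U:\CC\to\RR$ is a \emph{weight} with constant $C_1$ if
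\begin{enumerate}
\item[(W1)] $U-P$ is subharmonic in $\CC$;
\item[(W2)] $\abs{U(z)-U(z')}\le C_1$ whenever $\abs{z-z'}\le1$;
\item[(W3)] $U(z)\le U(z^*)$ whenever $\re z\ge0$;
\item[(W4)] $U(x)\ge U(0)$ for all $x\ge0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l41}
For large $\lambda$, the function
\begin{equation*}
U^\lambda(z):=\begin{cases}P(z)-P(z+2i\lambda)&\text{if }\im z\ge-\lambda,\\ -\lambda-\im z&\text{if }\im z\le-\lambda\end{cases}
\end{equation*}
is a weight with a constant independent of $\lambda$. In $D^\lambda:=\{\im z>-\lambda\}$ it is bounded and nonpositive, and $U^\lambda-P$ is harmonic. Moreover, $U^\lambda=0$ on $\partial D^\lambda$ and
\begin{equation*}
U^\lambda(0)=-\pi(\alpha+\beta)(2\lambda)^{1/3}.
\end{equation*}
\end{lemma}

\begin{proof}
Both formulas vanish on $\partial D^\lambda$, because $P(\bar z)=P(z)$. The value at $0$ is immediate. The H\"older continuity of $P$ gives (W2) and the boundedness in $D^\lambda$. The function $U^\lambda-P$ is harmonic off $\partial D^\lambda$. When this line is crossed upwards, its vertical derivative jumps by $1+O(\lambda^{-2/3})>0$. This proves (W1).

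For $0<\arg z<\pi$, the vertical derivative of $p$ is a positive constant times $\abs z^{-2/3}\sin(\frac23\arg z)$. It is positive, and for $\re z\ge0$ it is not larger at $z$ than at $z^*$. Hence $P$ increases with $\abs{\im z}$, and for $\re z\ge0$ the difference $P(z)-P(z^*)=(\alpha-\beta)(p(z^*)-p(z))$ is nondecreasing in $\abs{\im z}$. Since $\abs{\im z+2\lambda}\ge\abs{\im z}$ in $D^\lambda$, we obtain (W3) and the inequality $U^\lambda\le0$ in $D^\lambda$.

Finally, $-\frac12\abs x^{-2/3}\le\re(x+2i\lambda)^{-2/3}\le\abs x^{-2/3}$ for real $x\ne0$. So $p(x+2i\lambda)-p(x)$ is nondecreasing for $x<0$ and nonincreasing for $x>0$. This proves (W4).
\end{proof}

The second weight solves an obstacle problem of the kind familiar from multiplier theorems \cite{Koo}. We write it as a superposition of elementary functions, in the manner of Buyarov and Rakhmanov \cite{BR}.

\begin{lemma}\label{l42}
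Equation \eqref{15} has exactly one root in $[0,1)$. For $0<T\le1$ there is a weight $U_T$, with a constant independent of $T$, which has the following properties.
\begin{enumerate}[\upshape (i)]
\item The function $T(\im z)^--U_T(z)$ is nonnegative, and bounded for each fixed $T$.
\item Let $I_T:=T^{-3/2}I_1$, where $I_1$ is a certain bounded open interval containing $0$, and let $D_T:=(\CC\setminus\RR)\cup I_T$. Then $U_T-P$ is harmonic in $D_T$, and $U_T=0$ on $\partial D_T$.
\item $U_T(0)=-\kappa(\alpha,\beta)T^{-1/2}$.
\end{enumerate}
Moreover, $\kappa(\alpha,\beta)<\kappa(\alpha,\alpha)$ if $\beta<\alpha$.
\end{lemma}

\begin{proof}
The substitution $t=-\theta+(1+\theta)x$ and dominated convergence show that $J$ is continuous on $(-1,1]$. We have $J(-\theta)>0$ for $0\le\theta<1$, and $J(1)<0$ because $(1+t)^{-1/3}$ is decreasing. So the left side of \eqref{15} minus the right side is nonnegative at $\theta=0$ and negative near $\theta=1$. Fix a root $\theta\in[0,1)$, and define $s>0$ by $s^{2/3}(J(\theta)+J(-\theta))=\sqrt3\,\pi(\alpha+\beta)$. Then
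\begin{equation}\label{42}
s^{2/3}J(\theta)=\frac{\pi(\alpha+2\beta)}{\sqrt3}=P(1),\qquad s^{2/3}J(-\theta)=\frac{\pi(2\alpha+\beta)}{\sqrt3}=P(-1).
\end{equation}

\emph{Construction.} The function $\re\sqrt{1-(z-\theta)^2}$ is continuous and nonnegative. It vanishes on $\RR\setminus(\theta-1,\theta+1)$ and is harmonic elsewhere, so it is subharmonic. Put
\begin{equation*}
q(z):=\re\sqrt{1-(z-\theta)^2}-\abs{\im z}.
\end{equation*}
We have $q(\bar z)=q(z)$, and in the upper half-plane $q=\re(\sqrt{1-\zeta^2}+i\zeta)$ with $\zeta=z-\theta$. Hence $q$ is bounded, H\"older continuous with exponent $1/2$, and harmonic off $\RR$. The maximum principle in the half-planes and in the two right quadrants gives
\begin{equation}\label{43}
q\ge0,\qquad q(z)\ge q(z^*)\qtq{for}\re z\ge0.
\end{equation}
Set $s_t:=st^{-3/2}$, $q_t(z):=s_tq(z/s_t)$, $I_t:=s_t(\theta-1,\theta+1)$, and
\begin{equation*}
U_T(z):=T(\im z)^--\frac12\int_T^\infty q_t(z)\,dt.
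\end{equation*}
Then (i) and (W3) follow from \eqref{43} and the boundedness of $q$. Also $U_T(0)=-s\sqrt{1-\theta^2}\,T^{-1/2}$, which is (iii). The real zeros of $U_T$ form exactly the set $\RR\setminus I_T=\partial D_T$. We have
\begin{equation*}
\abs{q_t(z)-q_t(z')}\ll\min\{t^{-3/2},\,t^{-3/4}\abs{z-z'}^{1/2}\},
\end{equation*}
and the right side is integrable over $t>0$. This gives (W2).

We claim that
\begin{equation}\label{44}
P(z)=\frac12\int_0^\infty\bigl(q_t(0)-q_t(z)\bigr)\,dt.
\end{equation}
Both sides are continuous, harmonic off $\RR$, invariant under conjugation, and positively homogeneous of degree $1/3$. Such a function is determined by its values at $\pm1$. At these points, the substitution $x=1/s_t$ and an integration by parts turn the right side into
\begin{equation*}
\frac{s^{2/3}}3\int_0^\infty\frac{q(0)-q(\pm x)}{x^{4/3}}\,dx=-s^{2/3}\int_0^\infty x^{-1/3}\frac d{dx}q(\pm x)\,dx=s^{2/3}J(\pm\theta).
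\end{equation*}
So \eqref{44} follows from \eqref{42}. It implies that
\begin{equation*}
U_T(z)-P(z)=U_T(0)-\frac T2\im z+\frac12\int_0^T\bigl(q_t(z)+\abs{\im z}-q_t(0)\bigr)\,dt.
\end{equation*}
The integrand is subharmonic in $\CC$ and harmonic in $D_t\supset D_T$. This proves (W1) and (ii).

For $x>0$ we have $2(U_T(x)-U_T(0))=\int_T^\infty(q_t(0)-q_t(x))\,dt$. As $t$ increases from $0$, the integrand is nonpositive while $x/s_t\le2\theta$, and nonnegative afterwards. Its integral over $(0,\infty)$ is $2P(x)>0$. Hence its integral over $(T,\infty)$ is nonnegative, which is (W4).

\emph{Comparison.} Suppose that $V$ is continuous, $V-P$ is subharmonic, and $V-U_T$ is bounded above. The extended maximum principle \cite[Theorem 3.6.9]{Ran} in $D_T$ gives
\begin{equation}\label{45}
V-U_T\le\sup_{\partial D_T}V.
\end{equation}
If $V$ is the weight built from another root of \eqref{15}, then $V\le0$ on $\RR$, so that $V\le U_T$. By symmetry $V=U_T$. The real zeros of $U_T$ determine $\theta$, so the root is unique.

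Finally let $\beta<\alpha$, and let $U_T'$ be the weight of the pair $(\alpha,\alpha)$. We may apply \eqref{45} to $V=U_T'-(\alpha-\beta)p$. At $z=0$ we get $U_T'(0)-U_T(0)\le-(\alpha-\beta)\inf_{\partial D_T}p<0$. This is the last assertion.
\end{proof}

\section{Vectorial interpolation}\label{s5}

In this section we assume the hypotheses of Theorem \ref{t11}, and $U$ is a weight. Constants may depend on its constant $C_1$, but not otherwise on $U$.

The first result is an upper bound. Its proof follows the usual $\bar\partial$ scheme for interpolation with singular weights; see, e.g., \cite{BO}. The new point is the choice of the norms.

\begin{proposition}\label{p51}
For each index $j$ there is an entire function $F_j:\CC\to\CC^2$ such that $Z_{j'}\cdot F_j(\omega_{j'})=\delta_{jj'}$ for all $j'$, and
\begin{equation*}
\log\abs{F_j(z)}\le\max\{U(z),U(z^*)\}-U(0)+C\ell(z)+C\ell(\omega_j)\qtq{for all}z.
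\end{equation*}
\end{proposition}

\begin{proof}
For $z$ different from the frequencies we define
\begin{equation*}
\norm X_z:=\begin{cases}
A_z(X)e^{-U(z)}+B_z(X)e^{-U(z^*)}&\text{if }\abs z>2R,\ \re z\ge0,\\[2pt]
A_{-z}(X)e^{-U(z^*)}+B_{-z}(X)e^{-U(z)}&\text{if }\abs z>2R,\ \re z<0,\\[2pt]
e^{-U(0)}\Bigl(\abs X+\sum_{\abs{\omega_j}\le5R}\dfrac{\abs{Z_j\cdot X}}{\abs{z-\omega_j}}\Bigr)&\text{if }\abs z\le2R.
\end{cases}
\end{equation*}
By Lemma \ref{l33} (i) and (W2)--(W4),
\begin{align}
\abs X&\ll e^{\max\{U(z),U(z^*)\}}\norm X_z&&\text{for all }z,\label{51}\\
\norm X_z&\ll\br z^{4/3}e^{-U(0)}\abs X&&\text{if $\abs{\im z}\le1$ and $\inf_j\abs{z-\omega_j}\ge\varepsilon/2$.}\label{52}
\end{align}
At a frequency $\omega_j>R$ of the branch $\pm$, the function $\sigma_\pm$ vanishes to first order, and $Z^\pm(z)$ equals a nonzero multiple of $Z_j$ up to $O(\abs{z-\omega_j})$. Together with the symmetry of the spectrum, this has two consequences. First, near every frequency,
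\begin{equation}\label{53}
\abs{Z_j\cdot X}\le C(j,U)\abs{z-\omega_j}\norm X_z.
\end{equation}
Secondly, by (W2), $\norm X_z$ is comparable to the third expression in its definition on the whole disc $\abs z\le4R$.

\emph{The norms split on $\Omega_1$ and $\Omega_2$.} On $\Omega_1$ we use the basis $N(z),Z^+(z)$ and the functions
\begin{equation*}
\varphi_1(z)=U(z)+\log\sigma_-(z),\qquad \varphi_2(z)=U(z^*)+\log\sigma_+(z).
\end{equation*}
They are subharmonic by (W1) and \eqref{41}. On $\Omega_2$ we use $N(-z),Z^+(-z)$ and $\varphi_1(z^*),\varphi_2(z^*)$.

\emph{The norms split on $\Omega_3$.} Let $z\in\Omega_3$ and $\re z\ge0$. By (W3) we have $e^{-U(z^*)}\le e^{-U(z)}$. Hence Lemma \ref{l33} (ii) gives
\begin{align*}
\norm X_z&\asymp A_z(X)e^{-U(z)}+\bigl(A_z(X)+B_z(X)\bigr)e^{-U(z^*)}\\
&\asymp\abs{N(z)\cdot X}e^{-U(z)}+\abs{N(-z)\cdot X}e^{-U(z^*)}.
\end{align*}
For $\re z<0$, the same computation leads to the same final expression. The vectors $N(z),N(-z)$ form a basis by Lemma \ref{l33}. The functions $U(z)$ and $U(z^*)$ are subharmonic in $\Omega_3$, because $P$ is harmonic there.

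\emph{The norms split near the origin.} Cover $\{\abs z\le3R\}$ by finitely many open discs contained in $\{\abs z<4R\}$, each of whose closures contains no frequency other than possibly its center $z_0$. By \eqref{13}, the vectors $Z_j$ with $\omega_j=z_0$ can be completed to a constant basis. We take $\varphi=U(0)+\log\abs{z-z_0}$ for these vectors, and $\varphi=U(0)$ for the added ones.

These discs and $\Omega_1,\Omega_2,\Omega_3$ cover $\CC$. There is a subordinate partition of unity which is homogeneous of degree zero for large $\abs z$. So Lemma \ref{l21} applies, with a number $L$ depending only on $a,c,d,r$ and $C_1$.

Now fix $j$. By Lemma \ref{l32} (i) there is a vector $Y$ with $\abs Y\ll1$ such that $Z_{j'}\cdot Y=\delta_{jj'}$ whenever $\abs{\omega_{j'}-\omega_j}<10\varepsilon$. Take $\rho$ from Lemma \ref{l32} (ii) for the center $\omega_j$. Let $\chi$ be a smooth cutoff with $\abs{\nabla\chi}\ll1$, equal to $1$ for $\abs{z-\omega_j}\le\rho-\varepsilon/2$ and to $0$ for $\abs{z-\omega_j}\ge\rho+\varepsilon/2$. By Lemma \ref{l21} and \eqref{52}, there is a solution of
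\begin{equation*}
\bar\partial X=(\bar\partial\chi)Y\qtq{with}[X]\ll\br{\omega_j}^{7/3}e^{-U(0)}.
\end{equation*}
Then $F_j:=\chi Y-X$ is entire. Near each frequency $\omega_{j'}$ the function $X$ is holomorphic, and $\abs{z-\omega_{j'}}^{-2}$ is not integrable. So \eqref{53} forces $Z_{j'}\cdot X(\omega_{j'})=0$, and the interpolation conditions follow.

The bound for $F_j(z)$ follows from \eqref{51}, (W2) and the mean value inequality on the disc of center $z$ and radius $1$. The term $\chi Y$ contributes only if $\abs{z-\omega_j}<2$, and there $U(z)-U(0)\ge-C$.
\end{proof}

The second result is the corresponding lower bound. We write $F^\sharp(z):=\max_{\abs{z'-z}\le1}\abs{F(z')}$.

\begin{proposition}\label{p52}
There is a constant $C$ with the following property. Let $D\ne\CC$ be an open set containing $\{\abs z\le4R\}$, in which $U-P$ is harmonic. Let $\Pi$ be $\CC$ or a half-plane $\{\im z>-b\}$, and assume that $\Pi$ contains all closed unit discs centered in $\overline D$. Let $F:\Pi\to\CC^2$ be holomorphic, with
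\begin{equation*}
F(z^*)=\overline{F(z)},\qquad Z_j\cdot F(\omega_j)=0\qtq{whenever}\abs{\omega_j}>R.
\end{equation*}
If $Q:=\log F^\sharp+C\ell-U$ is bounded above on $\overline D$, then
\begin{equation*}
\log\abs{F(0)}\le U(0)+C+\sup_{\partial D}Q.
\end{equation*}
\end{proposition}

\begin{proof}
We may assume that $F(0)\ne0$. By hypothesis, the quotients
\begin{equation*}
G_-:=\frac{N\cdot F}{\sin\pi k_-},\qquad G_+:=\frac{Z^+\cdot F}{\sin\pi k_+}
\end{equation*}
are holomorphic in $\Sigma\cap\Pi$. Hence the functions
\begin{equation*}
A(z):=A_z(F(z))=\abs{G_-(z)}e^{\pi\alpha\abs{\im z^{1/3}}},\qquad
B(z):=B_z(F(z))=\abs{G_+(z)}e^{\pi\beta\abs{\im z^{1/3}}}
\end{equation*}
are continuous and subharmonic there. We combine them into one scalar function. For $z\in\Pi$ with $\abs z>2R$, put
\begin{equation*}
\Psi(z):=\begin{cases}A(z)&\text{if }\re z\ge0,\\ \max\{A(z^*),B(z^*)\}&\text{if }\re z<0.\end{cases}
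\end{equation*}
Lemma \ref{l33} (i) and the maximum principle on the discs given by Lemma \ref{l32} (ii) yield
\begin{equation}\label{54}
\Psi(z)\ll\abs z^{4/3}F^\sharp(z)\qtq{for}z\in\overline D,\qquad \abs{F(z)}\ll\Psi(z)\qtq{for}\re z<0.
\end{equation}

\emph{Step 1. For $\nu=1,2,3$, the function $\log\Psi-P$ differs on $\Omega_\nu\cap\Pi$ by $O(1)$ from a subharmonic function.} (Here the constant $-\infty$ counts as subharmonic.)

On $\Omega_1$, the function $\log A-P$ is subharmonic by \eqref{41}. So are $\log B(z)-P(z^*)$ and, since $\alpha\ge\beta$, also $\log A(z)-P(z^*)$. By reflection this settles $\Omega_2$.

On $\Omega_3$ put $n(z):=\abs{N(z)\cdot F(z)}$. By the symmetry of $F$ we have $n(z^*)=\abs{N(-z)\cdot F(z)}$. So Lemma \ref{l33} (ii) shows that $\Psi\asymp\tilde n$, where
\begin{equation*}
\tilde n(z):=n(z)\qtq{if}\re z\ge0,\qquad \tilde n(z):=\max\{n(z),n(z^*)\}\qtq{if}\re z<0.
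\end{equation*}
The function $\tilde n$ is continuous, and $\log\tilde n$ is subharmonic off the imaginary axis. It majorizes the subharmonic function $\log n$ and equals it on that axis. So it satisfies the mean value inequality there too. Since $P$ is harmonic in $\Omega_3$, Step 1 is proved.

\emph{Step 2. A maximum principle.} Let $L$ be a large constant, and let $C\ge L+1$. In this step the terms $O(1)$ do not depend on $L$ or $C$. Put $\Theta:=\log\Psi-U+L\ell$. Let $S$ and $S'$ be the suprema of $\Theta$ on $\overline D\cap\{\abs z>2R\}$ and on $\partial D$, respectively. By \eqref{54} we have $\Theta\le Q+O(1)$, so that $S<\infty$.

Let $F_0:=\max_{\abs z\le4R}\abs F$. By symmetry, $F_0$ is also the supremum of $\abs F$ on the open left half of the circle $\abs z=4R$. Hence \eqref{54} and (W2) give
\begin{equation}\label{55}
S\ge\log F_0-U(0)+L\ell(4R)-O(1).
\end{equation}
If $2R<\abs{z_0}\le3R$, then $F^\sharp(z_0)\le F_0$. By \eqref{54} and \eqref{55},
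\begin{equation}\label{56}
\Theta(z_0)\le S-L\bigl(\ell(4R)-\ell(3R)\bigr)+O(1).
\end{equation}

Now let $z_0\in D$ and $\abs{z_0}>3R$. Let $E$ be the open disc of center $z_0$ and radius $\abs{z_0}/10$. Its closure lies in one of $\Omega_1,\Omega_2,\Omega_3$. By \eqref{21}, the function $\ell(z)-\abs{z-z_0}^2/\abs{z_0}^2$ is subharmonic in $E$. So, by Step 1, the function $\Theta(z)-L\abs{z-z_0}^2/\abs{z_0}^2$ differs by $O(1)$ from a function which is subharmonic in $E\cap D$ and upper semicontinuous on its closure. The maximum principle gives
\begin{equation}\label{57}
\Theta(z_0)\le\max\{S',\,S-L/100\}+O(1).
\end{equation}

For large $L$, the estimates \eqref{56} and \eqref{57} imply that $S\le\max\{S'+O(1),S-1\}$. Since $S$ is finite, we get $S\le S'+O(1)\le\sup_{\partial D}Q+O(1)$. The proposition now follows from \eqref{55} if $C$ is large enough.
\end{proof}

\section{Cost of pointwise controllability and stabilizability}\label{s6}

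We prove \eqref{17} and \eqref{18} together. The small parameter is $\delta:=T$ in the control problem, and $\delta:=1/\lambda$ in the stabilization problem.

\begin{proof}[Proof of the lower bounds in Theorem \ref{t11}]
Take $(u_0,v_0)=(1,0)$. Then the Fourier coefficients of the initial state are $y_0(0)=(2\pi,0)$ and $y_k(0)=0$ for $k\ne0$.

Let $h$ be a real control which drives this state to zero at time $T$, and put $F(z):=\hat h(z)\Lambda(\delta^2z)$. By \eqref{33}, $F$ satisfies the symmetry and vanishing conditions of Proposition \ref{p52}, and $\abs{F(0)}=2\pi$. With $T':=T+T^2$, the estimate \eqref{22} gives
\begin{equation*}
F^\sharp(z)\ll\norm h_{L^2}\exp\bigl(T'(\im z)^--\delta\abs z^{1/2}\bigr).
\end{equation*}
We take $U=U_{T'}$, $D=D_{T'}$ and $\Pi=\CC$. For small $T$, the set $D$ contains $\{\abs z\le4R\}$. By Lemma \ref{l42} and \eqref{21}, $Q$ is bounded above, and $Q\le\log\norm h_{L^2}+O(\log^2\delta)$ on $\partial D$. Proposition \ref{p52} yields
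\begin{equation*}
\log\norm h_{L^2}\ge-U_{T'}(0)-O(\log^2\delta)=\kappa(\alpha,\beta)T^{-1/2}-O(\log^2T).
\end{equation*}

Next let $h\in L^2_{\rm loc}$ be a real control for which \eqref{14} holds; note that $M\ge1$. We have no bound on $h$, but $h=y_0'$ and $\abs{y_0(t)}\ll Me^{-\lambda t}$. Integrating by parts, we see that for $\im z>-\lambda$ the following limit exists:
\begin{equation*}
\hat h(z):=\lim_{t\to\infty}\int_0^te^{izs}h(s)\,ds=-y_0(0)-iz\int_0^\infty e^{izs}y_0(s)\,ds.
\end{equation*}
It is holomorphic in $\Pi:=\{\im z>-\lambda\}$. Letting $t\to\infty$ in \eqref{31} gives \eqref{33} again. We define $F$ as before, and we take $U=U^{\lambda-2}$ and $D=D^{\lambda-2}$. On $\overline D$ we have $F^\sharp(z)\ll M\br z\exp(-\delta\abs z^{1/2})$. Lemma \ref{l41}, \eqref{21} and Proposition \ref{p52} yield
\begin{equation*}
\log M\ge-U^{\lambda-2}(0)-O(\log^2\delta)=\pi(\alpha+\beta)(2\lambda)^{1/3}-O(\log^2\lambda).\qedhere
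\end{equation*}
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{t11}]
Let $(U,b,\tau):=(U_{T-T^2},0,T)$ in the control problem, and $(U,b,\tau):=(U^\lambda,\lambda,2)$ in the stabilization problem. In both cases $U\le0$ on the line $\im z=-b$, and $U(z)\le(\tau-\delta^2)(\im z)^-$ everywhere. Also $U(0)\le0$, $\delta b\le1$ and $\delta\le\tau$. With the functions of Proposition \ref{p51} we put
\begin{equation*}
\Phi_j(z):=\begin{cases}F_j(z)\,\Lambda(\delta^2(z-\omega_j))&\text{if }\abs{\omega_j}\le\delta^{-2},\\ Z_j\,\Lambda(\delta(z-\omega_j))&\text{if }\abs{\omega_j}>\delta^{-2}.\end{cases}
\end{equation*}
Each $\Phi_j$ is entire and bounded by a multiple of $\br z^{-2}e^{\tau(\im z)^-}$. By the Paley--Wiener theorem, $\Phi_j=\hat h_j$ with $h_j\in L^2$ supported in $[0,\tau]$. By \eqref{21} and \eqref{22}, uniformly in $j$ and $x\in\RR$,
\begin{equation*}
\abs{\Phi_j(x-ib)}\le\exp\Bigl(-U(0)+O(\log^2\delta)-\tfrac12\delta\abs{x-\omega_j}^{1/2}\Bigr).
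\end{equation*}
Every unit interval contains $O(1)$ frequencies. So both the sum over $j$ and the integral over $x$ of $\exp(-\frac12\delta\abs{x-\omega_j}^{1/2})$ are $O(\delta^{-2})$. The Cauchy--Schwarz inequality and Plancherel's theorem now give
\begin{equation}\label{61}
\Bigl\lVert e^{bt}\sum_j\xi_jh_j\Bigr\rVert_{L^2(0,\tau)}\le e^{-U(0)+O(\log^2\delta)}\norm\xi_{\ell^2}\qtq{for all}\xi\in\ell^2.
\end{equation}

Consider the matrix $\mathsf G$ with entries $\mathsf G_{j'j}:=Z_{j'}\cdot\Phi_j(\omega_{j'})$. Its diagonal entries equal $1$, and its other entries vanish unless $\abs{\omega_j}>\delta^{-2}$. The remaining off-diagonal entries are of two kinds.
\begin{itemize}
\item Those with $\abs{\omega_{j'}-\omega_j}\ge\delta^{-5/4}$ are $\ll\exp(-\abs{\delta(\omega_{j'}-\omega_j)}^{1/2})$. Their sums over any row or column tend to zero uniformly as $\delta\to0$.
\item Each row and each column has at most one entry with $\abs{\omega_{j'}-\omega_j}<\delta^{-5/4}$, because the gaps of each branch are $\gg\delta^{-4/3}$ in this range. For the same reason, $j$ and $j'$ then belong to different branches. So this entry is $\ll\abs{Z_{j'}\cdot Z_j}$, which tends to zero uniformly as $\delta\to0$.
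\end{itemize}
By Schur's test, $\norm{\mathsf G-I}\le1/2$ on $\ell^2$ for small $\delta$.

Given an initial state, put $\xi:=-\mathsf G^{-1}(\eta_j(0))_j$ and $h:=\sum\xi_jh_j$. Then \eqref{33} holds, and \eqref{61} gives
\begin{equation}\label{62}
\lVert e^{bt}h\rVert_{L^2(0,\tau)}\le e^{-U(0)+O(\log^2\delta)}\norm{y(0)}.
\end{equation}
In the control problem this is the required bound, by Lemma \ref{l42} (iii). In the stabilization problem $y(t)=0$ for $t\ge2$. For $t\le2$, we infer from \eqref{31}--\eqref{33} that
\begin{equation}\label{63}
\norm{y(t)}\ll\norm h_{L^2(t,2)}\le e^{-\lambda t}\lVert e^{\lambda s}h\rVert_{L^2}.
\end{equation}
We conclude by \eqref{62} and Lemma \ref{l41}.
\end{proof}

\begin{remark}\label{r61}
Among all controls on $(0,\infty)$ satisfying \eqref{33}, choose the one which minimizes $\lVert e^{\lambda t}h\rVert_{L^2(0,\infty)}$. This norm is at most the right side of \eqref{62}. Summing \eqref{32} over the intervals $(t+n,t+n+1)$ gives the same decay estimate as \eqref{63}. The minimizer depends linearly on $y(0)$, and its part after time $t$ is the minimizer for the state $y(t)$. Hence these trajectories form a linear semigroup which attains \eqref{17}. It is the closed loop of the Gramian feedback of Urquiza \cite{Urq}, a variant of the feedback of Komornik \cite{Kom} used in \cite{CKP}.
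\end{remark}

\section{Absence of drift, and use of one control}\label{s7}

Both proofs use the function $P$ and the weights of Section \ref{s4} for a pair $(\gamma,\gamma)$. These are invariant under $z\mapsto z^*$, so there is no longer any need to match two different directions across the imaginary axis. We redefine $A_z$ and $B_z$, and we check the steps of Section \ref{s5} which depend on their form.

\begin{proof}[Proof of Theorem \ref{t12}]
Now $Z^\pm(z)=e_\pm$, and \eqref{13} holds by Remark \ref{r31}. We take $\gamma=\alpha$ and
\begin{equation*}
A_z(X)=B_z(X):=\max\Bigl\{\frac{\abs{e_-\cdot X}}{\sigma_-(z)},\frac{\abs{e_+\cdot X}}{\sigma_+(z)}\Bigr\}.
\end{equation*}
Lemma \ref{l33} (i), the estimates \eqref{51}--\eqref{54} and the splitting near the origin keep their proofs. Since $\gamma\ge\alpha_\pm$, both functions $P-\pi\alpha_\pm\abs{\im z^{1/3}}$ are subharmonic in $\Sigma$ by \eqref{41}. So the norms of Proposition \ref{p51} split on $\Omega_1$, with the basis $e_\pm$ and the functions $U+\log\sigma_\pm$, and they split on $\Omega_2$ by reflection. On $\Omega_3$ we have $\norm X_z\asymp\abs Xe^{-U(z)}$. Thus Proposition \ref{p51} holds, and the upper bounds follow as in Section \ref{s6}.

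For the lower bounds we start from the constant state $y=e_-$. The system is decoupled, so we may replace $h$ and $y$ by their orthogonal projections on $e_-$; this increases no norm. Then $F$ takes its values in $\CC e_-$, and
\begin{equation*}
A(z)=B(z)=\abs{\frac{e_-\cdot F(z)}{\sin\pi k_-(z)}}e^{\pi\gamma\abs{\im z^{1/3}}}.
\end{equation*}
Hence $\log\Psi-P$ is subharmonic in $\Omega_1$ and $\Omega_2$, while $\Psi\asymp\abs{e_-\cdot F}$ in $\Omega_3$. This is Step 1 of Proposition \ref{p52}. Step 2 and the argument of Section \ref{s6} are unchanged.

The last assertion follows from $2\alpha>\alpha+\beta$ and Lemma \ref{l42}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t13}]
Now $h$ is a scalar function times $e$, where $e=(1,0)$ or $e=(0,1)$. The numbers $Z_j\cdot e$ are nonzero, and their moduli tend to $\abs{e_\pm\cdot e}\ne0$. After division by them, \eqref{33} becomes a scalar moment problem. The two conditions with $k=0$ reduce to one, by our restriction on the initial states.

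We therefore replace $\CC^2$ by $\CC$ and every $Z_j$ by $1$. By the separation hypothesis, Lemma \ref{l32} holds with at most one index in (i). We take $\gamma=\alpha+\beta$ and
\begin{equation*}
A_z(X)=B_z(X):=\frac{\abs X}{\sigma_-(z)\sigma_+(z)}.
\end{equation*}
The zeros of $\sin\pi k_-\sin\pi k_+$ are simple. So Lemma \ref{l33} (i), the estimates \eqref{51}--\eqref{54} and the splitting near the origin keep their proofs. By \eqref{41}, the functions $U+\log(\sigma_-\sigma_+)$ and $\log\Psi-P$ are subharmonic in $\Omega_1$, and $\Omega_2$ is treated by reflection. In $\Omega_3$ we have $\norm X_z\asymp\abs Xe^{-U(z)}$ and $\Psi\asymp\abs F$. Thus both propositions of Section \ref{s5} hold.

In Section \ref{s6} we make two changes. For the lower bounds we start from the constant state $y=e$. For the upper bounds, if $\abs{\omega_j}>\delta^{-2}$ and another frequency $\omega_{j'}$ satisfies $\abs{\omega_{j'}-\omega_j}<\delta^{-5/4}$, then we multiply $\Phi_j$ by $(z-\omega_{j'})/(\omega_j-\omega_{j'})$. This removes the entries of the second kind from $\mathsf G$. The extra factor is $\ll1+\abs{z-\omega_j}$, which does not affect the other estimates.

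It remains to show that the separation hypothesis holds almost everywhere. By \cite[Lemma 6.1 (ii)]{CKP}, the members of the family are distinct for almost all coefficients. Fix $c$ and $r$. The frequencies depend on $(a,d)$ only through $m$. Let $m$ run over a compact interval $I\subset(0,\infty)\setminus\{c^{-1/2}\}$. By \eqref{12}, uniformly on $I$,
\begin{align*}
\omega_k^+-\omega_n^-&=\mu_+k^3-\mu_-n^3+O(\abs k+\abs n),\\
\partial_m(\omega_k^+-\omega_n^-)&=(k^3+n^3)\,\partial_m\mu_++O(\abs k+\abs n),
\end{align*}
and $\partial_m\mu_+>0$. Suppose that $\abs k+\abs n$ is large and that $\abs{\omega_k^+-\omega_n^-}<1$ somewhere in $I$. Since $\abs{\mu_-}<\mu_+$, we then have $\abs k\le\vartheta\abs n$ with some $\vartheta=\vartheta(I)<1$. So the derivative has modulus $\gg\abs n^3$ on all of $I$, and the set of $m\in I$ with $\abs{\omega_k^+-\omega_n^-}<1$ has measure $\ll\abs n^{-3}$. These bounds are summable over $\abs k\le\abs n$. By the Borel--Cantelli lemma, for almost every $m$ only finitely many pairs satisfy $\abs{\omega_k^+-\omega_n^-}<1$. Since the gaps within each branch tend to infinity, Fubini's theorem completes the proof.
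\end{proof}

\end{document}
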